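\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\hs}{\mathfrak h^\star}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fd}{\mathfrak d}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Limit Sets of Tempered Gibbs Posterior Measures\\ under Multiple Minimisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
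\maketitle

\begin{abstract}
We determine how far almost sure contraction of a tempered Gibbs posterior can be strengthened towards convergence when the risk has several minimisers. The observables are i.i.d., the loss is additive, bounded and continuous, and the learning rate $\beta_t$ vanishes regularly, at a speed polynomially slower than $t^{-1/2}$. The minimisers are finite in number, well separated and in general position, and each is the endpoint of an arc along which the loss is Lipschitz. In every such model, the almost sure limit sets of posteriors contracting to the minimisers at a rate $\epsilon_t$, likewise regular and slower than $t^{-1/2}$, are exactly the connected simplicial complexes on the minimisers of dimension at most $D$. Each is attained by a non-atomic prior. The integer $D$ is given by a series test, and equals $\max\{2,\lfloor 1+(1-2a)/(2-4b)\rfloor\}$ when $\beta_t=t^{-b}$ and $\epsilon_t=t^{-a}$. In particular, with four or more minimisers and no prescribed contraction rate, some prior produces a limit point charging four of them if and only if $\sum_t t^{-5/2}\beta_t^{-4}=\infty$. The critical learning rate is therefore $t^{-3/8}$, whereas the random walk of the losses suggests $t^{-1/2}$.
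\end{abstract}

\tableofcontents

\section{Introduction}

A Gibbs posterior reweights a prior $\Pi_0$ on a hypothesis space $\Theta$ by the exponential of a cumulative loss \cite{BHW}. Given observables $X_1,X_2,\dots$, a loss $\ell$ and learning rates $\beta_t>0$, it is
\begin{equation}\label{eq:gibbs}
\Pi_t(A)=\frac{Z_t(A)}{Z_t(\Theta)},\qquad Z_t(A)=\int_A\exp\Big(-\beta_t\sum_{l\le t}\ell(\theta,X_l)\Big)\,\Pi_0(d\theta).
\end{equation}
Mildner \cite{Mildner} gives general conditions, allowing time-dependent learning rates, under which
\begin{equation}\label{eq:contract}
\Pi_t(h\le \hs+M\epsilon_t)\to1\quad\text{almost surely, for some constant }M>0.
\end{equation}
Here $h$ is the risk and $\hs$ its essential infimum under the prior. When \eqref{eq:contract} holds we say that the posterior \emph{contracts at rate $\epsilon_t$}.

\subsection{From contraction to limit sets}

If $h$ has one well separated minimiser, the posterior converges to the Dirac mass there \cite[Proposition 3.7]{Mildner}. If it has $k$ minimisers, contraction only places the limit points of $\Pi_t$ in the simplex spanned by $k$ Dirac masses. What happens inside this simplex, especially for $k\ge3$ and non-atomic priors, is left open in \cite[Sections 3.2.1 and 6]{Mildner}. We answer the question for i.i.d.\ observables, bounded losses and slowly vanishing learning rates.

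Priors carried by the minimisers suggest a natural guess. The log-odds between $m+1$ minimisers then equal $\beta_t$ times a centred random walk in $\R^m$. For $m\ge3$ this walk escapes at speed $t^{1/2-o(1)}$ \cite{DE}. Hence, for $\beta_t=t^{-b}$ with any $b<1/2$, no limit point charges four minimisers.

For general priors this guess is wrong. Prior mass \emph{near} the minimisers adds a drift to the log-odds, and the drift can be made to search for the walk. We find exactly how efficient the search can be. It first succeeds at $b=3/8$, and it is limited by the contraction rate.

\subsection{Contributions}

Under the assumptions of Section \ref{sec:notation} we prove three results.
\begin{enumerate}
\item A limit point of a posterior contracting at rate $\epsilon_t$ has at most $D+1$ points in general position in its support, where $D$ depends only on $(\beta_t)$ and $(\epsilon_t)$. This needs no condition on the entropy of $\Theta$ or on the set of minimisers.
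\item With finitely many well separated minimisers in general position, the limit set is a non-random connected simplicial complex. The posterior thus cannot converge to a proper mixture.
\item If moreover an arc with Lipschitz loss ends at each minimiser, every connected complex of dimension at most $D$ occurs, for a non-atomic prior whose posterior contracts at rate $\epsilon_t$.
\end{enumerate}
When $\epsilon_t\to0$, the priors in the third result satisfy all hypotheses of the contraction theorem \cite[Theorem 3.1]{Mildner}; see Remark \ref{rem:mildner}. In this setting the first two results are therefore everything that those hypotheses imply about the limit set.

\subsection{Outline of the paper}

Sections \ref{sec:notation} and \ref{sec:main} contain the assumptions and statements. Section \ref{sec:related} discusses earlier work, Section \ref{sec:ideas} explains the exponents, and Section \ref{sec:discussion} records what remains open. The proofs occupy Parts \ref{part:upper} to \ref{part:lower}.

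\section{Notation, and standing assumptions}\label{sec:notation}

We write $[l;r]$ for the integers from $l$ to $r$, and $|\cdot|$ and $|\cdot|_1$ for the maximum and $\ell^1$ norms on $\R^m$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. All probabilities are denoted by $P_0$, including those on enlarged spaces.

\subsection{The loss and the rates}

\begin{itemize}
\item[\textbf{(A1)}] The $X_l$ are i.i.d.\ with law $\mu$ on a measurable space $\Xi$, and $\Theta$ is a separable metric space. The loss is measurable in $x$, continuous in $\theta$, and satisfies $|\ell|\le K$.
\item[\textbf{(A2)}] The sequences $\beta_t,\epsilon_t\in(0,1]$ are non-increasing and $\beta_t\to0$. For some $\alpha\in(0,1/2)$, both $t^\alpha\beta_t$ and $t^\alpha\epsilon_t$ are non-decreasing.
\end{itemize}
These two assumptions hold throughout. Finitely many terms of either sequence may be altered without affecting any result. The choice $\epsilon_t\equiv1$ is allowed, and makes \eqref{eq:contract} automatic. Put
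\[
h(\theta)=\int\ell(\theta,x)\,\mu(dx),\qquad W_t(\theta)=\sum_{l\le t}\big(\ell(\theta,X_l)-h(\theta)\big),\qquad s_t=t\beta_t,\qquad R_n=2^{n/2}\beta_{2^n}.
\]
The function $h$ is continuous. The number $R_n$ is the scale of $\beta_tW_t$ on the \emph{$n$th block} $[2^n;2^{n+1}]$. By (A2),
\begin{equation}\label{eq:reg}
0\le\beta_t-\beta_{t+1}\le\frac{\beta_{t+1}}{2t},\qquad \frac{\beta_{t+1}}2\le s_{t+1}-s_t\le\beta_{t+1},\qquad 2^{1/2-\alpha}\le\frac{R_{n+1}}{R_n}\le\sqrt2 .
\end{equation}

\begin{definition}\label{def:D}
An integer $m\ge1$ is \emph{reachable} if there is a non-increasing sequence $(u_n)$ with $0\le u_n\le\epsilon_{2^n}$ and
\begin{equation}\label{eq:test}
\sum_n 2^{n/4}R_n^{1-m}\sqrt{u_n-u_{n+1}}=\infty .
\end{equation}
The \emph{critical dimension} $D=D(\beta,\epsilon)$ is the maximum of $2$ and all reachable integers.
\end{definition}
Since $R_n$ grows geometrically, $D$ is finite, and every positive integer below a reachable one is reachable.

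\subsection{Minimisers and complexes}

\begin{definition}
Points $\theta_0,\dots,\theta_m$ are \emph{in general position} if no non-trivial linear combination of the functions $\ell(\theta_i,\cdot)-\ell(\theta_0,\cdot)$, $i\in[1;m]$, is $\mu$-almost surely constant.
\end{definition}
The next two assumptions are used only where stated.
\begin{itemize}
\item[\textbf{(A3)}] The minimisers of $h$ form a finite non-empty set $\Theta_\star=\{\theta_1,\dots,\theta_k\}$ in general position, and $\inf_{\Theta\setminus U}h>\min h$ for every open $U\supseteq\Theta_\star$.
\item[\textbf{(A4)}] For each $i$ there is a continuous injection $\Gamma_i:[0,1]\to\Theta$ with $\Gamma_i(0)=\theta_i$ such that $r\mapsto\ell(\Gamma_i(r),x)$ is $L$-Lipschitz for all $x$.
\end{itemize}
Under (A3), a prior is \emph{admissible} if its support meets $\Theta_\star$. In that case $\hs=\min h$. We identify a point $p$ of the probability simplex $\cS\subset\R^k$ with the measure $\sum_ip_i\delta_{\theta_i}$. A non-empty set $E\subseteq[1;k]$ is identified with the \emph{face} $\{p\in\cS:p_i=0\text{ for }i\notin E\}$, which has dimension $\#E-1$. A \emph{complex} is a non-empty union of faces, and its dimension is the largest of theirs. The \emph{limit set} $\cL$ is the set of weak limit points of $(\Pi_t)_{t\ge1}$.

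\section{Main results}\label{sec:main}

\subsection{The possible limit sets}

The first result holds whether the set of minimisers is finite, infinite or empty.

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)} and \textup{(A2)}, and let $\Pi_0$ be any prior whose posterior contracts at rate $\epsilon_t$. Almost surely, no element of $\cL$ has $D+2$ points in general position in its support.
\end{theorem}

\begin{theorem}\label{thm:structure}
Assume \textup{(A1)--(A3)}, and let $\Pi_0$ be admissible. Then $\cL$ is almost surely equal to a non-random connected complex. In particular, either $\Pi_t\to\delta_{\theta_i}$ almost surely for one fixed $i$, or $\Pi_t$ almost surely fails to converge.
\end{theorem}

Our main theorem states that there are no further restrictions.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)}. For a set $\cK\subseteq\cS$ the following are equivalent.
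\begin{itemize}
\item[\textup{(a)}] For some admissible prior, the posterior contracts at rate $\epsilon_t$ and $\cL=\cK$ almost surely.
\item[\textup{(b)}] The same holds for some non-atomic admissible prior.
\item[\textup{(c)}] $\cK$ is a connected complex of dimension at most $D(\beta,\epsilon)$.
\end{itemize}
\end{theorem}

Condition (c) depends on the model only through the number of minimisers. Trees and cycles on the minimisers always occur as limit sets, and the whole simplex occurs exactly when $k\le D+1$.

\subsection{Evaluating the critical dimension}

\begin{proposition}\label{prop:values}
\begin{itemize}
\item[\textup{(i)}] If $\epsilon_t\equiv1$, then $m$ is reachable if and only if $\sum_t t^{-1/2}(t\beta_t^2)^{1-m}=\infty$.
\item[\textup{(ii)}] If $\beta_t=t^{-b}$ and $\epsilon_t=t^{-a}$ with $0<b<1/2$ and $0\le a<1/2$, then
\[
D=\max\Big\{2,\ \Big\lfloor 1+\frac{1-2a}{2-4b}\Big\rfloor\Big\}.
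\]
\end{itemize}
\end{proposition}
\begin{proof}
Let $x_n=2^{n/4}R_n^{1-m}$. In case (i), $(\sqrt{u_n-u_{n+1}})_n$ ranges over the non-negative elements of the unit ball of $\ell^2$. So \eqref{eq:test} can be achieved exactly when $\sum_n x_n^2=\infty$, and grouping the stated series into blocks gives (i). This also settles (ii) for $a=0$. For $a>0$, the series in \eqref{eq:test} is at most $\sum_n x_n2^{-an/2}$, and $u_n=2^{-an}$ attains this up to a constant factor. It diverges exactly when $(m-1)(1/2-b)\le(1-2a)/4$.
\end{proof}

Taking $m=3$ in (i) and applying Theorem \ref{thm:main} gives the following.

\begin{corollary}\label{cor:four}
Assume \textup{(A1)--(A4)} and $k\ge4$. There is an admissible prior for which, almost surely, some limit point of $\Pi_t$ charges four minimisers if and only if
\[
\sum_t t^{-5/2}\beta_t^{-4}=\infty .
\]
For $\beta_t=t^{-3/8}(\log t)^\lambda$ this happens exactly when $\lambda\le1/4$.
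\end{corollary}

\begin{remark}
By (ii), contraction at rate $t^{-a}$ moves the threshold to $b=(3+2a)/8$. The random walk prediction $b=1/2$ is recovered only as $a\uparrow1/2$.
\end{remark}

\subsection{Illustrative example: a fractional Gaussian location posterior}

Let $\mu$ be uniform on $[-1,1]^k$, and take
\[
\Theta=\{\theta\in[0,2]^k:|\theta|\ge1\},\qquad \ell(\theta,x)=\tfrac12\|\theta-x\|_2^2 .
\]
Then $\Pi_t$ is the fractional posterior \cite{BPY} of a misspecified Gaussian location model. The minimisers are the $k$ coordinate vectors, and their loss differences are $x_1-x_i$. Assumptions (A1), (A3) and (A4) hold.

Take $k=7$ and $\beta_t=t^{-9/20}$. Some non-atomic prior makes every mixture of the seven minimisers a limit point. If contraction at rate $t^{-1/4}$ is required, the largest number of atoms of a limit point falls to four. At rate $t^{-1/3}$ it falls to three.

\section{Related work, and why expansions are unavailable}\label{sec:related}

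\subsection{Comparing results}

Berk \cite{Berk} showed that a misspecified Bayes posterior concentrates on the Kullback--Leibler minimisers and may oscillate between them. Kleijn and van der Vaart \cite{KvdV} give rates of contraction towards a finite set of minimisers, and Mildner \cite{Mildner} gives almost sure rates for Gibbs posteriors. These rates do not describe how mass is divided.

Yang and Zhu \cite{YZ} and Huggins and Miller \cite{HM} study that division for equally wrong models. They show that, in distribution, the Bayes posterior selects one model at random. The almost sure limit set is decided at exceptional times, which convergence in distribution does not see. Jin \cite{Jin} uses singular learning theory to identify minimisers that the posterior almost surely discards. In dynamics, Coates, Melbourne and Talebi \cite{CMT} obtain a whole simplex as the limit set of empirical measures for maps with several neutral fixed points.

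\subsection{Comparing methods}

The posterior results on the division of mass use point hypotheses or expansions of the marginal likelihood. An arbitrary prior admits no such expansion, and Theorem \ref{thm:main} shows that this changes the answer.

Several of our tools are classical. The switching construction of Section \ref{sec:switch} is a multidimensional form of the Sperner argument of Erd\H{o}s \cite{Erdos}, combined with a Bernoulli decomposition. Aizenman, Germinet, Klein and Warzel \cite{AGKW} use that combination for non-linear monotone functions. Section \ref{sec:block} rests on the principle that a convex function is approximated within $\delta$ by about $\delta^{-1/2}$ affine pieces; see Dudley \cite{Dudley}. Section \ref{sec:structure} uses an absolutely continuous perturbation in the manner of Kakutani \cite{Kakutani}. The constant $2$ in Definition \ref{def:D} reflects the recurrence of planar walks, which enters through a version of the range estimate of Dvoretzky and Erd\H{o}s \cite{DE}. Deterministic drifts that make Brownian motion fill space appear in Antunovi\'c, Peres and Vermesi \cite{APV}. Their drifts are subject to a H\"older condition, whereas ours must come from Laplace transforms of a prior.

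\section{Main ideas, and an outline of the proofs}\label{sec:ideas}

This section is heuristic and is not used in the proofs.

\subsection{The budget of the prior}

Fix a block $[T;2T]$, and write $\beta=\beta_T$ and $R=\beta\sqrt T$. For a small neighbourhood $U_i$ of a minimiser, think of $\log Z_t(U_i)$ as
\[
-\beta_tW_t(\theta_i)+\varphi_i(s_t),\qquad \varphi_i(s)=\log\int_{U_i}e^{-sh}\,d\Pi_0 .
\]
The log-odds between $m+1$ neighbourhoods are spread over a box of volume $R^m$. Mass is shared when they enter a fixed cube around the origin. The noise visits about $R^2$ unit cubes during the block, which gives a probability of about $R^{2-m}$.

The drift visits about $R$ cubes each time it crosses the box. The variable $s$ ranges over a length $\beta T$, so $N$ crossings need slopes of size $NR/(\beta T)=N/\sqrt T$. These must be reversed $N$ times. Each $\varphi_i$ is convex, so reversals can only be produced by increasing the slopes $\varphi_i'$, in total by $B\approx N^2/\sqrt T$. The drift therefore succeeds with probability about
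\[
NR^{1-m}\approx T^{1/4}B^{1/2}R^{1-m}.
\]
Finally, $-\varphi_i'$ is a tilted mean of the risk. So $B$ is paid out of the excess risk that remains, which is at most of order $\epsilon_T$. This is the series \eqref{eq:test}.

\subsection{Making the budget rigorous}

Without entropy conditions, we cannot separate noise and drift with the bounded error that this argument needs. Part \ref{part:upper} shows instead that $\log Z_t(U_i)$ is itself nearly convex in $s_t$. We embed the data in an $m$-dimensional lattice of data sets, and count the lattice points for which mass is shared during the block. Part \ref{part:structure} shows that $\cL$ is invariant under exponential tilting, and hence is a union of faces. Part \ref{part:lower} builds a prior from tangent lines of one convex function. Their intercepts are perturbed independently at random, which makes the crossings independent given the data.

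\section{Discussion and open questions}\label{sec:discussion}

Our setting is narrower than that of \cite{Mildner}, and some narrowing is necessary. Let $\Theta=[1;k]$ with $k\ge2$ carry the uniform prior, let $\ell(i,x)=x_i$, and let $Y_0,Y_1,\dots$ be i.i.d.\ uniform on $[-1,1]^k$. If $X_t=Y_t-Y_{t-1}$, the observables are stationary and $1$-dependent, and the cumulative losses are bounded. So $\Pi_t$ converges to the barycentre of $\cS$ whenever $\beta_t\to0$. The same limit occurs for $X_t=Y_t$ and $\beta_t=t^{-b}$ with $b>1/2$, by the law of the iterated logarithm. The conclusion of Theorem \ref{thm:structure} fails in both cases.

We have not treated mixing observables with non-degenerate asymptotic covariance, unbounded losses, or learning rates of order $t^{-1/2+o(1)}$. Our test concerns the class of all priors with a given rate, and the extremal priors are deliberately irregular. Computing the complex of a given nonparametric prior is a separate problem.

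\part{The bound on the dimension}\label{part:upper}

\section{Two preliminary estimates}

\subsection{Increments of the free energy}

For a Borel set $A$ with $\Pi_0(A)>0$ and $t\ge0$, define
\[
G_t(\gamma,\sigma)=\log\int_A e^{-\gamma W_t-\sigma h}\,d\Pi_0,\qquad \varphi(\sigma)=\log\int_Ae^{-\sigma h}\,d\Pi_0 .
\]
The function $G_t$ is convex, $\log Z_t(A)=G_t(\beta_t,s_t)$, and $G_0(\gamma,\sigma)=G_t(0,\sigma)=\varphi(\sigma)$.

\begin{lemma}\label{lem:increment}
For $t,t'\ge0$, $\gamma,\sigma\in\R$, $\lambda\ge1$ and $x>0$,
\[
P_0\Big(|G_{t'}(\gamma,\sigma)-G_t(\gamma,\sigma)|>\tfrac12\lambda K^2\gamma^2|t'-t|+x\Big)\le2e^{-\lambda x}.
\]
\end{lemma}
\begin{proof}
Let $t<t'$, and let $\nu$ be the probability measure on $A$ proportional to $e^{-\gamma W_t-\sigma h}\Pi_0$. It depends only on $X_1,\dots,X_t$, and $e^{G_{t'}-G_t}=\int e^{-\gamma(W_{t'}-W_t)}d\nu$. Both $y\mapsto y^{\lambda}$ and $y\mapsto y^{-\lambda}$ are convex on $(0,\infty)$. Jensen's inequality, followed by Hoeffding's lemma for each $\theta$, gives
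\[
\E\, e^{\pm\lambda(G_{t'}-G_t)}\le\E\int e^{\mp\lambda\gamma(W_{t'}-W_t)}\,d\nu\le e^{\lambda^2K^2\gamma^2(t'-t)/2}.
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{A switching construction}\label{sec:switch}

Fix $m\ge1$ and points $\theta_0,\dots,\theta_m$ in general position, which need not be minimisers. For $\vartheta\in\Theta^{m+1}$ put
\[
v_\vartheta(x)=\big(\ell(\vartheta_0,x)-\ell(\vartheta_i,x)\big)_{i\in[1;m]},
\]
and write $v$ when $\vartheta=(\theta_0,\dots,\theta_m)$. The law of $v(X_1)$ is not carried by an affine hyperplane, so its support contains affinely independent points $y_0,\dots,y_m$. Choose $c_0>0$ such that the linear map $\Lambda z=\sum_{j=1}^mz_j(y_j-y_0)$ satisfies $|\Lambda z|\ge2c_0|z|_1$.

Let $U_i$ be the open ball of radius $r$ about $\theta_i$, and put $U=U_0\times\dots\times U_m$. As $r\downarrow0$, the set
\[
\Xi_j=\Big\{x:\sup_{\vartheta\in U}|v_\vartheta(x)-y_j|\le c_0/2\Big\}
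\]
increases to a set containing $\{|v-y_j|<c_0/2\}$. Fix $r$ so small that $\mu(\Xi_j)>0$ for all $j\in[0;m]$. We call the $U_i$ \emph{switching neighbourhoods}. They do not depend on the prior. With $\mu_j=\mu(\cdot\mid\Xi_j)$ and $p_*>0$ small, we can write
\[
\mu=(1-mp_*)\mu_*+p_*\sum_{j=1}^m\frac{\mu_0+\mu_j}2
\]
for a probability measure $\mu_*$.

Given $T\in\N$, generate the observables as follows, with all choices independent. Each index $l\le T$ receives each type $j\in[1;m]$ with probability $p_*$, and no type otherwise. An index without a type receives an observation from $\mu_*$, and an index $l>T$ receives one from $\mu$. An index of type $j$ receives two candidates, one from $\mu_0$ and one from $\mu_j$. The $M_j$ indices of type $j$ are put in uniformly random order. Let $\mathcal H$ be the $\sigma$-algebra generated by all of this.

For $z\in\prod_j[0;M_j]$, let $X^z$ be the sequence in which, for each $j$, the first $z_j$ indices of type $j$ use their $\mu_j$ candidate and the others use their $\mu_0$ candidate. A superscript $z$ marks any quantity computed from $X^z$. Given $\mathcal H$, let the $\xi_j$ be independent with laws $\mathrm{Bin}(M_j,1/2)$. The indices switched in $X^\xi$ form a uniformly random subset of the typed indices. Hence $X^\xi$ is i.i.d.\ with law $\mu$.

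By Chernoff's bound, the event $\mathcal M=\{\min_jM_j\ge p_*T/2\}$ fails with probability at most $me^{-p_*T/8}$. On $\mathcal M$, Stirling's formula gives
\begin{equation}\label{eq:pmf}
P_0(\xi=z\mid\mathcal H)\le CT^{-m/2}\exp\big(-c|z-\bar z|_1^2/T\big),\qquad \bar z=(M_j/2)_{j\in[1;m]} .
\end{equation}
One passes from $X^{z'}$ to $X^z$ by $|z-z'|_1$ switches. A switch of type $j$ changes $v_\vartheta$ by $\pm(y_j-y_0)$, up to an error of at most $c_0$. Thus, for every $\vartheta\in U$,
\begin{equation}\label{eq:linear}
\Big|\sum_{l\le T}\big(v_\vartheta(X^z_l)-v_\vartheta(X^{z'}_l)\big)-\Lambda(z-z')\Big|\le c_0|z-z'|_1 .
\end{equation}

For Borel sets $A_i\subseteq U_i$ of positive prior mass, define
\[
F_{i,t}=\log Z_t(A_i),\qquad \Phi_t=(F_{i,t}-F_{0,t})_{i\in[1;m]} .
\]

\begin{lemma}\label{lem:switch}
For all $z,z'$,
\begin{align}
|F^z_{i,t}-F^{z'}_{i,t}|&\le2K\beta_t|z-z'|_1&&(t\ge1),\label{eq:lip}\\
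|\Phi^z_t-\Phi^{z'}_t|&\ge c_0\beta_t|z-z'|_1&&(t\ge T).\label{eq:sep}
\end{align}
Moreover, uniformly in $T\in\N$, $\vartheta\in U$, $\gamma\in(0,1]$ and $y\in\R^m$,
\begin{equation}\label{eq:anti}
P_0\Big(\Big|\gamma\sum_{l\le T}v_\vartheta(X_l)-y\Big|\le2\Big)\le C(\gamma\sqrt T)^{-m}.
\end{equation}
\end{lemma}
\begin{proof}
The difference $F^z_{i,t}-F^{z'}_{i,t}$ lies between the infimum and the supremum over $\theta\in A_i$ of
\[
-\beta_t\sum_{l\le t}\big(\ell(\theta,X_l^z)-\ell(\theta,X_l^{z'})\big).
\]
This gives \eqref{eq:lip}. For $t\ge T$ it also shows, by \eqref{eq:linear}, that each coordinate of $\Phi^z_t-\Phi_t^{z'}$ is within $c_0\beta_t|z-z'|_1$ of the same coordinate of $\beta_t\Lambda(z-z')$. This gives \eqref{eq:sep}.

If $X^z$ and $X^{z'}$ both satisfy the event in \eqref{eq:anti}, then $c_0\gamma|z-z'|_1\le4$ by \eqref{eq:linear}. So at most $C\gamma^{-m}$ values of $z$ do. Now use \eqref{eq:pmf} and the bound on $P_0(\mathcal M^c)$.
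\end{proof}

\section{The block estimate}\label{sec:block}

We keep the setting of Section \ref{sec:switch}, and write $G_{i,t}$ and $\varphi_i$ for the functions $G_t$ and $\varphi$ of the set $A_i$.

\begin{proposition}\label{prop:block}
Let $w>0$, $T=2^n$ and
\[
B=\sum_{i=0}^m\big(\varphi_i'(s_{8T})-\varphi_i'(s_{T/4})\big).
\]
There are $C$ and $n_1$, depending on neither the prior nor the sets $A_i$, such that for $n\ge n_1$
\[
P_0\Big(\min_{t\in[T;2T]}|\Phi_t|\le w\Big)\le C\big(nR_n^{2-m}+2^{n/4}R_n^{1-m}\sqrt B\big).
\]
\end{proposition}

\begin{proof}
Write $\beta=\beta_T$, $R=R_n$ and $J=[T/4;8T]$. On $J$ we have $\beta/3\le\beta_t\le2\beta$, and $|s_t-s_{t'}|\asymp\beta|t-t'|$ by \eqref{eq:reg}. Also $0\le B\le2K(m+1)$. We take $n$ large, so that $R\ge1$.

\smallskip
\emph{Step 1. Approximate convexity.}
Call a sequence of observables \emph{regular} if
\begin{equation}\label{eq:regular}
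|G_{i,t'}(\gamma,\sigma)-G_{i,t}(\gamma,\sigma)|\le8nK^2\beta^2|t'-t|+m+4
\end{equation}
for all $i$, all $t,t'\in J\cup\{0\}$, all $\gamma\in\{\beta_l:l\in J\}\cup\{\pm4\beta\}$ and all $\sigma\in\{s_l:l\in J\}$. These are $O(T^4)$ conditions. By Lemma \ref{lem:increment} with $\lambda=n$, the observables are regular except with probability $O(T^{-m})$.

For a regular sequence and $t,t'\in J$, we claim that
\begin{align}
|F_{i,t}-\varphi_i(s_t)|&\le CnR^2,\label{eq:global}\\
|F_{i,t'}-G_{i,t}(\beta_t,s_{t'})|&\le C\big(1+n\beta^2|t'-t|\big).\label{eq:local}
\end{align}
The first bound is \eqref{eq:regular} with one time equal to zero. For the second, consider the convex function $f(\gamma)=G_{i,t}(\gamma,s_{t'})-\varphi_i(s_{t'})$. It satisfies $f(0)=0$ and $f(\pm4\beta)\le CnR^2$. Since $f(\gamma)\ge-f(-\gamma)$, we get $|f|\le CnR^2$ on $[-4\beta,4\beta]$. Hence $f$ is $(CnR^2/\beta)$-Lipschitz on $[-2\beta,2\beta]$. By \eqref{eq:reg}, $|\beta_t-\beta_{t'}|\le C\beta|t-t'|/T$, and so
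\[
|f(\beta_t)-f(\beta_{t'})|\le Cn\beta^2|t-t'|.
\]
Together with \eqref{eq:regular} at $(\gamma,\sigma)=(\beta_{t'},s_{t'})$, this proves \eqref{eq:local}.

\smallskip
\emph{Step 2. Reduction to counting.}
Let $N$ be the least power of two with $N\ge nR+T^{1/4}\sqrt B$. For large $n$ we have $2\le N\le T$. Put $\tau=T/N$ and $\Delta=\beta\tau$. Then
\begin{equation}\label{eq:N}
n\beta^2\tau=\frac{nR^2}N\le R,\qquad B\Delta=\frac{BR\sqrt T}{N}\le NR .
\end{equation}
Apply the switching construction with this $T$, and condition on $\mathcal H$. For $\varrho\in\N$, let $\cZ_\varrho$ be the set of $z$ such that $|z-\bar z|_1\le\varrho\sqrt T$, the sequence $X^z$ is regular, and $|\Phi^z_{t(z)}|\le w$ for some $t(z)\in[T;2T]$. We fix one such $t(z)$ for each $z$. We shall prove that
\begin{equation}\label{eq:count}
\#\cZ_\varrho\le C\varrho NR\beta^{-m},
\end{equation}
with all constants independent of $\varrho$. By \eqref{eq:pmf}, the probability in the proposition is then at most
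\[
CT^{-m}+P_0(\mathcal M^c)+CT^{-m/2}NR\beta^{-m}\sum_{\varrho\ge1}\varrho\, e^{-c(\varrho-1)^2}\le CNR^{1-m},
\]
which is the required bound.

\smallskip
\emph{Step 3. Common slopes.}
Assume $\cZ_\varrho\ne\emptyset$ and fix $z^0\in\cZ_\varrho$. By \eqref{eq:lip},
\begin{equation}\label{eq:close}
|F^z_{i,t}-F_{i,t}^{z'}|\le C\varrho R\qquad(z,z'\in\cZ_\varrho,\ t\in J).
\end{equation}
For $j\in[-1;N+1]$ put $t_j=T+j\tau\in[T/2;4T]$ and $\sigma_j=s_{t_j}$, so that $\sigma_{j+1}-\sigma_j\asymp\Delta$. Define
\[
d_{i,j}=\frac{F^{z^0}_{i,t_{j+1}}-F^{z^0}_{i,t_j}}{\sigma_{j+1}-\sigma_j}\quad(j\in[-1;N]),\qquad \eta=\frac{C_1\varrho R}\Delta,
\]
where $C_1\ge1$ is a large constant. By \eqref{eq:N}, $n\beta\le\eta$.

Let $j\in[0;N-1]$, $t\in[t_j;t_{j+1}]$ and $z\in\cZ_\varrho$, and consider the convex function $g=G^z_{i,t}(\beta_t,\cdot)$. By \eqref{eq:local}, \eqref{eq:N} and \eqref{eq:close},
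\[
|g(\sigma_l)-F^{z^0}_{i,t_l}|\le C\varrho R\qquad(l\in[j-1;j+2]).
\]
For $C_1$ large, the slope of the chord of $g$ over $[\sigma_l,\sigma_{l+1}]$ is therefore within $\eta$ of $d_{i,l}$, for $l\in[j-1;j+1]$. By convexity, every chord of $g$ inside $[\sigma_j,\sigma_{j+1}]$ has slope in $[d_{i,j-1}-\eta,\,d_{i,j+1}+\eta]$. In particular this interval is non-empty. Put
\[
\omega_j=\eta+\sum_{i=0}^m(d_{i,j+1}-d_{i,j-1}+2\eta)\ge\eta,\qquad e_j=(d_{i,j-1}-d_{0,j-1})_{i\in[1;m]} .
\]
Using \eqref{eq:local} again, together with $n\beta\le\omega_j$, we obtain
\begin{equation}\label{eq:expansion}
\big|\Phi^z_{t'}-\Phi^z_t-(s_{t'}-s_t)e_j\big|\le C\big(1+\omega_j|s_{t'}-s_t|\big)
\end{equation}
for all $z\in\cZ_\varrho$ and $t,t'\in[t_j;t_{j+1}]$. Neither $e_j$ nor $\omega_j$ depends on $z$.

\smallskip
\emph{Step 4. The total budget.}
For $j\in[-1;N]$, let $g=G^{z^0}_{i,t_j}(\beta_{t_j},\cdot)$. By \eqref{eq:local}, its chord slope over $[\sigma_j,\sigma_{j+1}]$ is within $C\eta$ of $d_{i,j}$. By convexity, that slope lies between the chord slopes of $g$ over $[s_{T/4},s_{T/2}]$ and over $[s_{4T},s_{8T}]$. These two intervals have length of order $\beta T$. At their endpoints $|g-\varphi_i|\le CnR^2$, by \eqref{eq:global} and \eqref{eq:local}. Since $nR^2/(\beta T)=n\beta\le\eta$ and $\varphi_i$ is convex,
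\[
\varphi_i'(s_{T/4})-C\eta\le d_{i,j}\le\varphi'_i(s_{8T})+C\eta .
\]
The differences $d_{i,j+1}-d_{i,j-1}$ telescope in $j$. With \eqref{eq:N}, this yields
\begin{equation}\label{eq:budget}
\Delta\sum_{j=0}^{N-1}\omega_j\le2B\Delta+CN\eta\Delta\le C\varrho NR .
\end{equation}

\smallskip
\emph{Step 5. Counting.}
Fix $j\in[0;N-1]$. Let $z,z'\in\cZ_\varrho$ be such that $t=t(z)$ and $t'=t(z')$ lie in $[t_j;t_{j+1}]$. Since $|\Phi^z_t-\Phi^{z'}_{t'}|\le2w$,
\begin{equation}\label{eq:triangle}
\Big|\,|\Phi^z_{t'}-\Phi^z_t|-|\Phi^z_{t'}-\Phi^{z'}_{t'}|\,\Big|\le2w .
\end{equation}
By \eqref{eq:close}, it follows that $|\Phi^z_{t'}-\Phi^z_t|\le C\varrho R$. As $\omega_j\Delta\ge\varrho R\ge1$, estimate \eqref{eq:expansion} gives
\[
(|e_j|+\omega_j)\,|s_{t'}-s_t|\le C\omega_j\Delta .
\]
So the numbers $(|e_j|+\omega_j)s_{t(z)}$, for the $z$ under consideration, are covered by $C\omega_j\Delta$ intervals of length one.

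Suppose $z$ and $z'$ fall in the same unit interval. Then $|\Phi^z_{t'}-\Phi^z_t|\le C$ by \eqref{eq:expansion}. Hence $|\Phi^z_{t'}-\Phi^{z'}_{t'}|\le C$ by \eqref{eq:triangle}, and $|z-z'|_1\le C/\beta$ by \eqref{eq:sep}. Each unit interval thus accounts for at most $C\beta^{-m}$ points $z$. Summing over $j$ and using \eqref{eq:budget} proves \eqref{eq:count}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper} completed}

Let $m=D+1$. Then $m\ge3$ and $m$ is not reachable. Let $U_0,\dots,U_m$ be switching neighbourhoods of $m+1$ points in general position. We first show that
\begin{equation}\label{eq:noshare}
\min_i\Pi_t(U_i)\to0\qquad\text{almost surely}.
\end{equation}
Put $A_{i,n}=U_i\cap\{h\le\hs+M\epsilon_{2^n}\}$, with $M$ as in \eqref{eq:contract}. If some $A_{i,n}$ is $\Pi_0$-null, then \eqref{eq:noshare} follows directly from \eqref{eq:contract}.

Otherwise, let $H_i(n,\sigma)$ be the mean of $h-\hs$ under the probability measure proportional to $e^{-\sigma h}\Pi_0$ on $A_{i,n}$. It lies in $[0,M\epsilon_{2^n}]$. It is non-increasing in $\sigma$, since its derivative is minus a variance. It is also non-increasing in $n$, since conditioning a random variable to lie below a threshold cannot raise its mean. Therefore
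\[
u_n=\sum_{i=0}^mH_i(n,s_{2^{n-2}})\qquad(n\ge2)
\]
is non-increasing, and $0\le u_n\le(m+1)M\epsilon_{2^n}$. For the sets $A_i=A_{i,n}$, the quantity $B$ of Proposition \ref{prop:block} satisfies
\[
B=u_n-\sum_iH_i(n,s_{2^{n+3}})\le u_n-u_{n+5}.
\]
Hence $\sqrt B\le\sum_{l=n}^{n+4}\sqrt{u_l-u_{l+1}}$. Since $m$ is not reachable, \eqref{eq:reg} shows that the second term in Proposition \ref{prop:block} is summable in $n$. The first term is summable because $m\ge3$ and $R_n$ grows geometrically.

By the Borel--Cantelli lemma, applied for each $w\in\N$, the minimum of $|\Phi_t|$ over the $n$th block tends to infinity almost surely. For $t$ in that block,
\[
\min_i\Pi_t(U_i)\le e^{-|\Phi_t|}+\Pi_t(h>\hs+M\epsilon_t).
\]
This proves \eqref{eq:noshare}.

The products $U_0\times\dots\times U_m$ form an open cover of the set of $(m+1)$-tuples in general position. That set is separable and metric, so there is a countable subcover. Almost surely \eqref{eq:noshare} holds for all its members. Suppose that, on this event, $\Pi_t\to\nu$ weakly along a subsequence, and that the support of $\nu$ contains a tuple in general position. For a member of the subcover containing this tuple, the portmanteau theorem gives $\liminf\Pi_t(U_i)\ge\nu(U_i)>0$ along the subsequence, for every $i$. This contradicts \eqref{eq:noshare}. \qed

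\part{The structure of the limit set}\label{part:structure}

\section{Invariance under tilting: proof of Theorem \ref{thm:structure}}\label{sec:structure}

\emph{Step 1. The limit set is non-random and connected.}
Fix $A$ with $\Pi_0(A)>0$. Lemma \ref{lem:increment} with $\lambda=1$ shows that, almost surely for all large $t$,
\[
|\log Z_t(A)-\varphi(s_t)|\le\tfrac12K^2t\beta_t^2+2\log t=o(s_t).
\]
Hence $s_t^{-1}\log Z_t(A)\to-\essinf_Ah$. By (A3) and admissibility, almost surely every neighbourhood of $\Theta_\star$ has posterior mass tending to one.

Choose disjoint open balls $V_i$ about the $\theta_i$, and put $p_t=(\Pi_t(V_i))_{i\in[1;k]}$. Then $\cL$ is the set of limit points of $(p_t)$, a non-empty compact subset of $\cS$. It is determined by the events $\{p_t\in O\text{ infinitely often}\}$, with $O$ in a countable base of $\R^k$. These events are invariant under finite permutations of the observables. By the Hewitt--Savage zero--one law, $\cL$ is almost surely constant.

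By \eqref{eq:reg}, the exponents in \eqref{eq:gibbs} at times $t$ and $t+1$ differ by at most $2K\beta_t$. Thus $|p_{t+1}-p_t|\to0$. A bounded sequence with vanishing steps has a connected set of limit points.

\smallskip
\emph{Step 2. An absolutely continuous perturbation.}
Fix $\Xi'\subseteq\Xi$ of positive measure, let $\mu'=\mu(\cdot\mid\Xi')$, and fix $\lambda\in(0,\beta_1]$. Mark each index $l$ independently with probability
\[
q_l=\lambda\Big(\frac1{\beta_{l+1}}-\frac1{\beta_l}\Big)\le\frac\lambda{2s_l}\le\frac12 .
\]
Obtain $X'$ from $X$ by replacing each marked observable by an independent draw from $\mu'$. The density of $X_l'$ with respect to $\mu$ has second moment at most $1+q_l^2/\mu(\Xi')$. Since $s_l\ge\beta_1l^{1-\alpha}$, we have $\sum_lq_l^2<\infty$. The likelihood ratio martingale is thus bounded in $L^2$, and the law of $X'$ is absolutely continuous with respect to that of $X$. So the posterior $\Pi_t'$ computed from $X'$ almost surely concentrates on $\Theta_\star$ and has the same limit set $\cL$.

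We have $\Pi'_t\propto e^{\psi_t}\Pi_t$, where
\[
\psi_t(\theta)=\beta_t\sum_{l\le t,\ l\text{ marked}}\big(\ell(\theta,X_l)-\ell(\theta,X_l')\big).
\]
Since $\sum_{l\le t}q_l\sim\lambda/\beta_t\to\infty$, the number of marked indices up to $t$ is almost surely asymptotic to $\lambda/\beta_t$. The strong law along the marked indices gives
\[
\psi_t(\theta_i)\to\lambda y_i,\qquad y_i=\int\ell(\theta_i,\cdot)\,d(\mu-\mu').
\]
Let $o_{i,r}(x)$ be the supremum of $|\ell(\theta,x)-\ell(\theta_i,x)|$ over the open ball of radius $r$ about $\theta_i$. In the same way, the supremum of $|\psi_t-\psi_t(\theta_i)|$ over that ball has limit superior at most $\lambda\int o_{i,r}\,d(\mu+\mu')$. This tends to zero with $r$, by dominated convergence.

For $x\in\R^k$ define the tilt $\mathsf T_xp=(p_ie^{x_i}/\sum_jp_je^{x_j})_i$. Both posteriors concentrate on arbitrarily small balls about the $\theta_i$, so $p_t'-\mathsf T_{\lambda y}p_t\to0$. Hence $\mathsf T_{\lambda y}\cL=\cL$.

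\smallskip
\emph{Step 3. All tilts are obtained.}
The set $\mathcal G=\{x\in\R^k:\mathsf T_x\cL=\cL\}$ is an additive group containing the constant vectors. By Step 2 it contains the line $\R y$ for every choice of $\Xi'$. Suppose that $x\in\R^k$ is orthogonal to the constants and to all these vectors $y$. Then $\sum_ix_i\ell(\theta_i,\cdot)$ has the same average over every set of positive measure, and so is almost surely constant. General position forces $x=0$. Thus $\mathcal G=\R^k$.

The orbits of the tilts are the relative interiors of the faces of $\cS$. Since $\cL$ is closed and invariant, it is a complex. \qed

\part{Construction of the priors}\label{part:lower}

In Theorem \ref{thm:main}, (b) trivially implies (a), and (a) implies (c) by Theorems \ref{thm:upper} and \ref{thm:structure}. We now fix a connected complex $\cK$ of dimension $m_*\le D$ and prove (b). Subtracting a constant from the loss, we assume $\min h=0$. Shortening the arcs, we assume $\Gamma_i([0,1])\subseteq V_i$, so that $h\circ\Gamma_i>0$ on $(0,1]$.

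\section{Tangent lines and their crossings}

\subsection{The noise along the arcs}

Let $W_t^*$ be the supremum of $|W_t|$ over the $k$ arcs. The function $W_t\circ\Gamma_i$ is bounded in absolute value by $|W_t(\theta_i)|+\int_0^1|(W_t\circ\Gamma_i)'(r)|\,dr$. For almost every $r$, the derivative is a sum of $t$ centred i.i.d.\ variables bounded by $2L$. Doob's inequality therefore gives $\E\max_{t\le T}W_t^*\le C\sqrt T$. By Markov's inequality there is $C_0$ such that the events
\[
\mathcal E_n=\Big\{\max_{t\in[2^n;2^{n+1}]}\beta_tW_t^*\le C_0R_n\Big\}
\]
have probability at least $3/4$. By the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{equation}\label{eq:crude}
\max_{t\in[2^n;2^{n+1}]}\beta_tW^*_t\le n^2R_n .
\end{equation}

\subsection{A convex function and its tangents}

If $m_*\ge3$, choose $(u_n)$ satisfying \eqref{eq:test} with $m=m_*$. Otherwise let $u_n=0$. Put
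\[
B_n=u_n-u_{n+1}+2^{-\alpha n},\qquad N_n=\big\lceil2^{n/4}\sqrt{B_n}\,\big\rceil,\qquad S_n=s_{2^n},\qquad \Delta_n=\frac{S_{n+1}-S_n}{N_n}.
\]
Note that $\sqrt2\le S_{n+1}/S_n\le2$, that $N_n\le C2^{n/4}$, and that $\Delta_n\to\infty$.

Let $A\ge64$ be a constant, to be taken large in terms of $C_0$ only. Define a decreasing convex $C^1$ function $g$ on $[S_1,\infty)$ by $g(S_1)=0$, $g'(\infty)=0$ and
\[
g''=\kappa_n:=AB_n/S_n\quad\text{on }(S_n,S_{n+1}).
\]
We have $2^{n/2}B_n\le N_n^2\le4\cdot2^{n/2}B_n$ and $S_n=2^{n/2}R_n$. Hence
\begin{equation}\label{eq:curv}
\frac{AR_n}{24}\le\kappa_n\Delta_n^2\le AR_n,\qquad 0<-g'(S_n)\le A\sum_{l\ge n}B_l\le C\epsilon_{2^n}.
\end{equation}
Here and below, $c$ and $C$ may depend on $A$.

For $n\ge n_0$, with $n_0$ large, split $[S_n,S_{n+1}]$ into $N_n$ \emph{cells} of length $\Delta_n$. We index all cells by $j$, and write $n(j)$ for the block of cell $j$ and $\sigma_j$ for its midpoint. The \emph{window} of the cell is
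\[
I_j=\{t\in\N:|s_t-\sigma_j|\le\Delta_{n(j)}/8\}.
\]
By \eqref{eq:reg}, $\#I_j\asymp2^{n}/N_n$ for $n=n(j)$.

Suppose that a face $E$ has been assigned to cell $j$, and let $i_0=\min E$. For $i\in E$ define
\begin{gather*}
\sigma_{ij}=\begin{cases}\sigma_j+A^{-1/2}\Delta_{n(j)},&i=i_0,\\ \sigma_j,&i\ne i_0,\end{cases}\qquad\qquad h_{ij}=-g'(\sigma_{ij}),\\
\fd_{ij}(s)=g(s)-g(\sigma_{ij})+h_{ij}(s-\sigma_{ij})=\int_{\sigma_{ij}}^s(s-x)g''(x)\,dx\ge0 .
\end{gather*}
Thus $\fd_{ij}$ is the gap between $g$ and its tangent at $\sigma_{ij}$. Let
\[
r_{ij}=\max\{r\in[0,1]:h(\Gamma_i(r))\le h_{ij}\},\qquad \vartheta_{ij}=\Gamma_i(r_{ij}).
\]
As $n(j)\to\infty$ we have $h_{ij}\to0$, and hence $r_{ij}\to0$. So for $n_0$ large, $r_{ij}+2^{-n(j)}\le1$. Then $h(\vartheta_{ij})=h_{ij}$, and $h\circ\Gamma_i\ge h_{ij}$ on $[r_{ij},1]$.

\subsection{Choosing the intercepts}

In this subsection one face $E$ of dimension $m\in[1;m_*]$ is assigned to every cell. For $t\in I_j$, define $Q^E_t\in\R^m$ by
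\begin{equation}\label{eq:Q}
Q^E_{t,i}=\fd_{i_0j}(s_t)-\fd_{ij}(s_t)+\beta_t\big(W_t(\vartheta_{i_0j})-W_t(\vartheta_{ij})\big),\qquad i\in E\setminus\{i_0\}.
\end{equation}

\begin{lemma}\label{lem:hits}
If $A$ is large, there are non-random $\zeta^E_j\in\R^m$ with $|\zeta_j^E|\le A^{2/3}R_{n(j)}$ such that, almost surely, infinitely many of the events
\[
\mathcal C_j^E=\mathcal E_{n(j)}\cap\big\{|Q^E_t+\zeta^E_j|\le1\text{ for some }t\in I_j\big\}
\]
occur.
\end{lemma}

\begin{proof}
Write $Q_t=Q_t^E$ and $n=n(j)$, which we take to be large. Let $\mathcal V_j$ be the volume of $\bigcup_{t\in I_j}(Q_t+[-1,1]^m)$.

\smallskip
\emph{Step 1. The volume swept by the drift.}
On the cell, the difference of the gaps in \eqref{eq:Q} equals
\[
-A^{-1/2}\kappa_n\Delta_n(s_t-\sigma_j)+\tfrac12A^{-1}\kappa_n\Delta_n^2 .
\]
The values $s_t$, $t\in I_j$, span an interval of length at least $\Delta_n/5$. By \eqref{eq:curv}, the displayed expression is bounded by $\sqrt AR_n$ on $I_j$, and varies there by at least $\sqrt AR_n/120$. On $\mathcal E_n$, the noise term in \eqref{eq:Q} is bounded by $2C_0R_n$. Moreover $|Q_{t+1}-Q_t|\le C\beta_t\le1$ within the window, by \eqref{eq:reg}. So for $A$ large, on $\mathcal E_n$, each coordinate of $Q_t$ varies by at least $R_n$ in steps of at most one. It follows that
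\begin{equation}\label{eq:sweep}
\mathcal V_j\ge R_n\quad\text{and}\quad\max_{t\in I_j}|Q_t|\le A^{2/3}R_n-1\qquad\text{on }\mathcal E_n .
\end{equation}

\smallskip
\emph{Step 2. The volume swept by the noise when $m=2$.}
For large $n$, the tuple $\vartheta=(\vartheta_{ij})_{i\in E}$ lies in the switching neighbourhoods of $(\theta_i)_{i\in E}$. For $t<t'$ in $I_j$, the increment $Q_{t'}-Q_t$ equals $\beta_{t'}\sum_{t<l\le t'}v_\vartheta(X_l)$ plus a function of $X_1,\dots,X_t$. By \eqref{eq:anti},
\[
P_0(|Q_{t'}-Q_t|\le2)\le\frac{C}{\beta_{2^n}^2(t'-t)}.
\]
Let $f$ be the sum, over $t\in I_j$, of the indicators of the squares $Q_t+[-1,1]^2$. Then $\int f=4\,\#I_j$ and $\E\int f^2\le Cn\beta_{2^n}^{-2}\,\#I_j$. By the Cauchy--Schwarz inequality, $\mathcal V_j\ge(\int f)^2/\int f^2$. Markov's inequality now shows that, with probability at least $3/4$,
\begin{equation}\label{eq:planar}
\mathcal V_j\ge \frac{c\,\beta_{2^n}^2\,\#I_j}{n}\ge\frac{cR_n^2}{nN_n}.
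\end{equation}

\smallskip
\emph{Step 3. Random intercepts.}
Draw each $\zeta_j^E$ uniformly from $[-A^{2/3}R_n,A^{2/3}R_n]^m$, independently of the others and of the observables. Given the observables, the events $\mathcal C^E_j$ are independent. By the second part of \eqref{eq:sweep}, their conditional probabilities are
\[
P_j=\mathbf 1_{\mathcal E_n}\,\mathcal V_j\,(2A^{2/3}R_n)^{-m}.
\]
By \eqref{eq:sweep} and \eqref{eq:planar}, $P_0(P_j\ge\underline P_j)\ge1/2$, where
\[
\underline P_j=\frac c{nN_n}\quad\text{if }m=2,\qquad \underline P_j=cR_n^{1-m}\quad\text{otherwise}.
\]
Block $n$ has $N_n$ cells, so $\sum_j\underline P_j=\infty$. Indeed, this is clear for $m=1$ and $m=2$, and for $3\le m\le m_*$ it follows from \eqref{eq:test} and $N_n\ge2^{n/4}\sqrt{u_n-u_{n+1}}$.

Suppose that an event $\mathcal F=\{\sum_jP_j\le x\}$, with $x$ finite, had probability greater than $1/2$. Then
\[
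x\ge\sum_j\E[P_j\mathbf 1_{\mathcal F}]\ge\sum_j\underline P_j\big(P_0(\mathcal F)-\tfrac12\big)=\infty,
\]
which is absurd. So $\sum_jP_j=\infty$ with probability at least $1/2$. Each $P_j$ depends on the observables only through $(W_t)_{t\ge2^{n(j)}}$, so a finite permutation changes only finitely many terms. By the Hewitt--Savage law, the sum diverges almost surely.

The second Borel--Cantelli lemma shows that infinitely many $\mathcal C_j^E$ occur, almost surely under the joint law of the observables and the intercepts. By Fubini's theorem, almost every fixed choice of intercepts has the required property.
\end{proof}

\section{Proof of Theorem \ref{thm:main} completed}

\emph{Step 1. The prior.}
Since $\cK$ is connected, there is a sequence $E_1,E_2,\dots$ of its faces in which every face occurs infinitely often and, of any two consecutive terms, one contains the other. By Lemma \ref{lem:hits}, we can choose successively $n_r\ge n_{r-1}+2$ such that, whenever $E_r$ is not a vertex,
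\begin{equation}\label{eq:stages}
P_0\Big(\bigcup_{j:\ n_{r-1}\le n(j)<n_r}\mathcal C_j^{E_r}\Big)\ge1-2^{-r}.
\end{equation}
To each cell with $n_{r-1}\le n(j)<n_r$, assign the face $E(j)=E_r$. Put $\zeta_{ij}=0$ for $i=\min E_r$, and let the remaining $\zeta_{ij}$, $i\in E_r$, be the coordinates of $\zeta_j^{E_r}$.

Let $\nu_{ij}$ be the image under $\Gamma_i$ of the uniform law on $[r_{ij},r_{ij}+2^{-n(j)}]$. It is non-atomic because $\Gamma_i$ is injective. Define
\[
\Pi_0\propto\sum_j\sum_{i\in E(j)}w_{ij}\nu_{ij},\qquad w_{ij}=\exp\big(g(\sigma_{ij})+h_{ij}\sigma_{ij}+\zeta_{ij}\big).
\]
We check in Step 2 that the total weight is finite. The prior is then admissible, since $r_{ij}\to0$.

Write $Z_t^{ij}=w_{ij}\int e^{-s_th-\beta_tW_t}d\nu_{ij}$ for the contribution of one component. For $s\ge S_1$ we have $\log w_{ij}-sh_{ij}=g(s)-\fd_{ij}(s)+\zeta_{ij}$. Since $h\ge h_{ij}$ on the support of $\nu_{ij}$,
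\begin{equation}\label{eq:Zupper}
\log Z_t^{ij}\le g(s_t)-\fd_{ij}(s_t)+\zeta_{ij}+\beta_tW_t^*\qquad(t\ge2).
\end{equation}
For $2\le t\le2^{n(j)+1}$, the Lipschitz bound in (A4) gives
\begin{equation}\label{eq:Zexact}
\Big|\log Z_t^{ij}-\big(g(s_t)-\fd_{ij}(s_t)+\zeta_{ij}-\beta_tW_t(\vartheta_{ij})\big)\Big|\le2L .
\end{equation}

\smallskip
\emph{Step 2. Only three blocks matter.}
Let $t$ lie in block $n$. Consider a cell with $|n(j)-n|\ge2$, and put $l=\max(n,n(j))$. The whole interval $[S_{l-1},S_l]$ lies between $s_t$ and $\sigma_{ij}$. Therefore
\begin{equation}\label{eq:far}
\fd_{ij}(s_t)\ge\tfrac12\kappa_{l-1}(S_l-S_{l-1})^2\ge c\,2^{-\alpha l}S_l=c\,2^{(1/2-\alpha)l}R_l .
\end{equation}
On the other hand $|\zeta_{ij}|\le A^{2/3}R_l$, and the blocks up to $l$ contain at most $C2^l$ components. Applied at one fixed $t$, these bounds show that $\sum w_{ij}e^{-s_th_{ij}}<\infty$. As the $h_{ij}$ are bounded, $\sum w_{ij}<\infty$.

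Now let $n$ be large, and assume \eqref{eq:crude}. Summing \eqref{eq:Zupper} with the help of \eqref{eq:far} gives
\[
\sum_{j:\,|n(j)-n|\ge2}\ \sum_{i\in E(j)}Z_t^{ij}\le\exp\big(g(s_t)-n^3R_n\big).
\]
A component of the cell containing $s_t$ has $\fd_{ij}(s_t)\le AR_n$. By \eqref{eq:Zexact}, it contributes at least $\exp(g(s_t)-2n^2R_n)$. So, almost surely, the components of blocks $n-1$, $n$ and $n+1$ carry posterior mass tending to one.

On their supports, $h\le-g'(S_{n-1})+L2^{1-n}\le C\epsilon_t$, by \eqref{eq:curv} and (A2). The posterior therefore contracts at rate $\epsilon_t$. Three consecutive blocks use at most two faces, which are consecutive in the sequence $(E_r)$, and one of these contains the other. Hence the distance from $p_t$ to $\cK$ tends to zero, and $\cL\subseteq\cK$.

\smallskip
\emph{Step 3. Every face is reached.}
If $\cK$ is a single vertex we are done. Otherwise, being connected, $\cK$ is the union of its faces of positive dimension. Let $E$ be one of them. By \eqref{eq:stages} and the Borel--Cantelli lemma, almost surely there are infinitely many cells $j$ with $E(j)=E$ for which $\mathcal C_j^E$ occurs. Take such a cell with $n=n(j)$ large, and take $t\in I_j$ with $|Q^E_t+\zeta_j^E|\le1$.

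The point $s_t$ is within $\Delta_n/4$ of each $\sigma_{ij}$, and at distance at least $3\Delta_n/8$ from the ends of the cell. Therefore
\[
\fd_{ij}(s_t)\le\tfrac4{128}\kappa_n\Delta_n^2\quad(i\in E),\qquad \fd_{i'j'}(s_t)\ge\tfrac9{128}\kappa_n\Delta_n^2\quad(j'\ne j).
\]
The event $\mathcal E_n$ holds. By \eqref{eq:curv}, \eqref{eq:Zupper} and \eqref{eq:Zexact}, every component of another cell in blocks $n-1$, $n$ or $n+1$ satisfies
\[
\log\frac{Z_t^{i'j'}}{Z_t^{ij}}\le\Big(-\frac{5A}{128\cdot24}+3A^{2/3}+2C_0\Big)R_n+2L\le-R_n,
\]
provided $A$ is large. There are at most $C2^n$ such components, and $R_n$ grows geometrically. Together with Step 2, this shows that cell $j$ carries at least half of the posterior mass.

By \eqref{eq:Q} and \eqref{eq:Zexact}, for $i\in E\setminus\{i_0\}$,
\[
\big|\log(Z_t^{ij}/Z_t^{i_0j})\big|\le|Q^E_{t,i}+\zeta_{ij}|+4L\le1+4L .
\]
Hence $\min_{i\in E}\Pi_t(V_i)\ge e^{-2-8L}/(2k)$. This happens for infinitely many $t$, so $\cL$ contains a point whose coordinates in $E$ are all positive. By Theorem \ref{thm:structure}, $\cL$ contains the face $E$. Thus $\cL=\cK$ almost surely. \qed

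\begin{remark}\label{rem:mildner}
If $\epsilon_t\to0$, the prior just built satisfies hypotheses (H1)--(H4) of \cite{Mildner}, with the reference loss there set to zero. Boundedness of the loss gives (H1) with $p=\infty$, and the trivial sieve gives (H2). By \eqref{eq:crude}, $W_t^*/t=o(\epsilon_t)$ almost surely, which gives (H3) through \cite[Lemma 3.6]{Mildner}. For $t$ in block $n=n(j)$, \eqref{eq:curv} and (A2) give
\[
\log w_{ij}\ge-C\sum_{l\le n}S_l\,\epsilon_{2^l}-CR_n\ge-Cs_t\epsilon_t .
\]
So $\Pi_0(h\le C\epsilon_t)\ge e^{-Cs_t\epsilon_t}$, which yields the prior mass part of (H4) with comparison function $h$, by \cite[Theorem 3.2]{Mildner}. The fluctuation part follows from Hoeffding's inequality, because $\sum_te^{-ct\epsilon_t^2}<\infty$.
\end{remark}

\end{document}
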